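\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}

\begin{document}

\title{Poisson and Gumbel limit-laws for the Max-Min and Min-Max\\ of smooth random matrices with dependent entries}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
How long does the strongest of many long chains hold, if the links do not fail independently? This time is the Max-Min of the matrix of the links' failure times. For independent and identically distributed entries, and geometrically coupled dimensions, Eliazar, Metzler and Reuveni obtained a Poisson limit for the rows' minima and a Gumbel limit for the Max-Min. We extend these limit-laws to dependent entries, with no mixing condition. We assume that the conditional law of each entry, given all the others, is uniformly smooth at a reference time, and that the rows' survival probability has an exponential decay rate whose right derivative is positive there. We determine all the possible limits of the rows' minima: they are Cox processes whose intensities are mixtures of exponentials. If the reference time is not one of the countably many corners of the decay rate, then pairwise independence of the rows already yields the Poisson and Gumbel limits, whatever the dependence within the rows. Counterpart results hold for the Min-Max. We also give a finite-size approximation for independent rows, and a Gumbel limit-law for a class of Gaussian matrices that includes square matrices with long memory in both directions.
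\end{abstract}
\maketitle

\section{\label{1}Introduction}

\emph{Extreme Value Theory} begins with the maximum of independent and identically distributed (IID) random variables. After affine scaling, such a maximum has only three non-trivial limit-laws: Weibull, Fr\'echet and Gumbel. The classical extensions to dependent variables require the dependence to fade with distance. Berman's condition \cite{Ber} does so for Gaussian sequences, and Leadbetter's conditions \cite{Lea} do so for general stationary sequences.

For a matrix, the natural extremes are the \emph{Max-Min}, which is the largest of the rows' minima, and the \emph{Min-Max}, which is the smallest of the columns' maxima. In game theory they are the players' security levels. In reliability engineering they are the lifetimes of series-parallel and of parallel-series systems.

The case of IID entries is well understood. Chernoff and Teicher \cite{CT} found the three limit types and their domains of attraction. Kolowrocki \cite{Kol}, and Reis and Canto e Castro \cite{RC}, developed the subject for reliability systems. Ahlberg and Steif \cite{AS} obtained a Gumbel law in the language of the tribes function.

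Our starting point is the theorem of Eliazar, Metzler and Reuveni \cite{EMR,EMR2}. Take a $c\times l$ matrix of IID entries with distribution function $F$, survival function $\bar F=1-F$ and density $f=F'$. Fix a reference time $t_*$ with $0<f(t_*)<\infty$, and let the dimensions grow so that $c\bar F(t_*)^l\to1$. Then the rows' minima, centered at $t_*$ and multiplied by $l$, converge to a Poisson process with intensity $\bar\epsilon e^{-\bar\epsilon x}$, where $\bar\epsilon=f(t_*)/\bar F(t_*)$. Hence the Max-Min is asymptotically Gumbel.

Less is known for dependent entries. Particular reliability models with dependent components have been analyzed, e.g. in \cite{KT}, and a circular tribes function is mentioned in \cite{AS}. Peccati and Turchi \cite{PT} bound the distance between the Min-Max laws of two Gaussian matrices. We know of no general version of the theorem of \cite{EMR} for dependent entries.

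The obstacle is that the survival of a row up to $t_*$ is exponentially unlikely. Its decay rate, the \emph{persistence exponent} \cite{BMS,AMZ,FFM}, is affected even by short-range dependence, and it determines the survival probability only up to a factor $e^{o(l)}$. A Gumbel law requires the relative change of this probability over time intervals of length $1/l$, up to a factor $1+o(1)$.

We show that smoothness provides this precision. We assume that the conditional law of each entry, given all the other entries, is uniformly smooth at $t_*$. We also assume that the persistence exponent exists near $t_*$ and has a positive right derivative there, and that the dimensions are geometrically coupled. The results then have the following features.

Firstly, no further condition is placed on the dependence within a row: it may be strong, long-ranged and non-stationary. Secondly, if $t_*$ is not a corner of the exponent, then \emph{pairwise} independence of the rows yields the Poisson and Gumbel limit-laws, and so does a single variance bound. The corners are at most countably many. Thirdly, with no assumption on the dependence between the rows, and with corners allowed, we determine all the limits that can occur. The four limit-laws of \cite{EMR} are special cases.

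Section \ref{2} presents the setting and the limit-law for the rows' minima. Section \ref{3} presents the main result, proposition \ref{P3}, for the Max-Min, and section \ref{4} presents its Min-Max counterpart. Section \ref{5} treats finite matrices, Markov links and Gaussian matrices. Section \ref{6} discusses the assumptions and the origins of the method, and section \ref{7} concludes. The proofs are in the Appendix.

\section{\label{2}Bedrock}

Consider $c$ chains of $l$ links each, and let $T_{i,j}$ be the real-valued failure time of link $j$ of chain $i$. The joint law of the matrix $\mathbf T=(T_{i,j})$ may change with $l$. Limits are taken as $l\to\infty$, with $c=c(l)$. Chain $i$ fails at time $\wedge_i=\min_jT_{i,j}$. The survival function of a chain picked at random, and its decay rate, are
\begin{equation}
S_l(t)=\frac1c\sum_{i=1}^c\Pr(\wedge_i>t),\qquad \theta_l(t)=-\frac1l\ln S_l(t).
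\end{equation}
When the chains have a common law, these functions depend on that law alone.

Let $F_{i,j}$ be the conditional distribution function of $T_{i,j}$ given all the other entries. We call the reference time $t_*$ \emph{smooth} if the random derivatives $f_{i,j}=F_{i,j}'(t_*)\in[0,\infty)$ exist uniformly, in the following sense. For every $\gamma>0$ there is a $\delta>0$ such that, for all $l,i,j$, almost surely
\begin{equation}
\left|F_{i,j}(t_*+s)-F_{i,j}(t_*)-f_{i,j}\,s\right|\le\gamma f_{i,j}|s|\qquad(|s|\le\delta).
\label{201}
\end{equation}
The map $\gamma\mapsto\delta$ is the \emph{modulus} of smoothness. Our assumptions are:
\begin{itemize}
\item[(A1)] \emph{Smoothness}: the reference time $t_*$ is smooth.
\item[(A2)] \emph{Exponent}: $\theta(t)=\lim_l\theta_l(t)$ exists and is finite for all $t$ near $t_*$.
\item[(A3)] \emph{Coupling}: $c\cdot S_l(t_*)\to1$.
\end{itemize}
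For IID entries (A1) holds whenever $0<F'(t_*)<\infty$, (A2) then holds with $\theta=-\ln\bar F$, and (A3) is the coupling of \cite{EMR}.

Assumption (A1) limits neither the range nor the strength of the dependence. For example, let $\mathbf T$ have a \emph{Gibbs law}
\begin{equation}
\text{const}\cdot e^{-H(\mathbf t)}\prod_{i,j}F(dt_{i,j}),
\label{202}
\end{equation}
where $H$ is Lipschitz in each single entry, with a constant that does not depend on $l$. The conditional law of an entry is $g(t)F(dt)$, with $\ln g$ uniformly Lipschitz. So every $t_*$ with $0<F'(t_*)<\infty$ is smooth, with $f_{i,j}=g(t_*)F'(t_*)$. If, moreover, a single entry can change $H$ by at most a constant, then the $f_{i,j}$ are bounded below by a positive constant.

Assumption (A2) is mild too. By Helly's theorem it holds along a subsequence as soon as $\theta_l(t)$ is bounded for one $t>t_*$. The first result shows that smoothness turns the exponent into information at the scale $1/l$.

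\begin{proposition}
\label{P1}Assume (A1) and (A2). Then $\theta$ has a right derivative $\epsilon_+$ and a left derivative $\epsilon_-$ at $t_*$, and $0\le\epsilon_+\le\epsilon_-<\infty$. For every $x\ne0$, all the limit points of
\begin{equation}
-\frac1x\ln\frac{S_l(t_*+x/l)}{S_l(t_*)}
\label{203}
\end{equation}
lie in $[\epsilon_+,\epsilon_-]$. If $f_{i,j}\ge a$ almost surely for all $l,i,j$, then $\epsilon_+\ge a$.
\end{proposition}

Call a point a \emph{corner} of $\theta$ if the right derivative there is smaller than the left derivative. At a corner, $\theta(t)-pt$ has a strict local maximum for some rational $p$. A function has at most countably many strict local maxima. Hence \emph{$\theta$ is differentiable at all but countably many smooth reference times} in the interior of the range where it exists and is finite.

Now scale the chains' failure times, and count the survivors:
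\begin{equation}
\tilde\wedge_i=l\cdot(\wedge_i-t_*),\qquad N_l(x)=\#\{i:\tilde\wedge_i>x\}.
\end{equation}
We say that the ensemble $\{\tilde\wedge_1,\dots,\tilde\wedge_c\}$ \emph{converges in law} to a point process if the counts $N_l(x_1),\dots,N_l(x_k)$ converge jointly in law to those of that process, for all real $x_1,\dots,x_k$.

For a random finite measure $\nu$ on $(0,\infty)$, let $\mathcal P_\nu$ be the following \emph{Cox process}. Given $\nu$, it is a Poisson process over the real line with intensity
\begin{equation}
\lambda(x)=\int we^{-wx}\,\nu(dw).
\end{equation}

\begin{proposition}
\label{P2}Assume (A1)--(A3) and $\epsilon_+>0$. Every subsequence has a further subsequence along which the ensemble $\{\tilde\wedge_1,\dots,\tilde\wedge_c\}$ converges in law to $\mathcal P_\nu$, where $\nu$ is a random measure on $[\epsilon_+,\epsilon_-]$ whose total mass has mean at most one.

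Conversely, let $0<a\le b<\infty$, and let $\nu$ be any random measure on $[a,b]$ whose total mass has mean at most one. Then $\mathcal P_\nu$ is the limit for some sequence of matrices that has identically distributed rows and satisfies (A1)--(A3) with $a\le\epsilon_+\le\epsilon_-\le b$. If $\nu$ is a non-random probability measure, then the rows can be taken independent.
\end{proposition}

The proofs of propositions \ref{P1} and \ref{P2} are in the Appendix. No independence of any kind is assumed in proposition \ref{P1} or in the first part of proposition \ref{P2}.

\section{\label{3}Max-Min}

The strongest chain fails at time $\wedge_{\max}=\max_i\wedge_i$, which we scale to $\tilde\wedge_{\max}=l\cdot(\wedge_{\max}-t_*)$. Let $\mathcal G$ be a standard Gumbel variable: $\Pr(\mathcal G\le x)=\exp(-e^{-x})$. Away from the corners, the measure $\nu$ of proposition \ref{P2} sits at a single point. This leads to the main result.

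\begin{proposition}
\label{P3}Assume (A1)--(A3), that $t_*$ is not a corner of $\theta$, and that $\bar\epsilon=\theta'(t_*)>0$.

(a) Every subsequence has a further subsequence along which
\begin{equation}
\Pr(\tilde\wedge_{\max}\le x)\longrightarrow\E\left[\exp\left(-Ze^{-\bar\epsilon x}\right)\right]\qquad(-\infty<x<\infty),
\label{301}
\end{equation}
for a random variable $Z\ge0$ with $\E[Z]\le1$.

(b) The following three statements are equivalent.
\begin{itemize}
\item[(i)] The ensemble $\{\tilde\wedge_1,\dots,\tilde\wedge_c\}$ converges in law to the Poisson process with intensity $\bar\epsilon e^{-\bar\epsilon x}$.
\item[(ii)] $\tilde\wedge_{\max}$ converges in law to $\mathcal G/\bar\epsilon$.
\item[(iii)] $\Pr(\wedge_{\max}\le t_*)\to1/e$.
\end{itemize}

(c) These statements hold if the chains are pairwise independent. More generally, they hold if the number of chains that survive $t_*$ satisfies
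\begin{equation}
\limsup_{l\to\infty}\Var[N_l(0)]\le1.
\label{302}
\end{equation}
\end{proposition}

The proof is in the Appendix. The limit in Eq. (\ref{301}) is the law of $(\mathcal G+\ln Z)/\bar\epsilon$, where $Z$ is independent of $\mathcal G$ and $\ln0=-\infty$. So the two kinds of dependence play separate roles. Dependence within the chains sets the coupling and the scale $1/\bar\epsilon$. Dependence between the chains can only add a random shift, and by proposition \ref{P2} every shift with $\E[Z]\le1$ occurs.

For IID entries $\bar\epsilon=f(t_*)/\bar F(t_*)$, and part (c) gives propositions 1 and 2 of \cite{EMR} at every reference time admitted there.

Eq. (\ref{302}) also permits much dependence between pairs of chains. Suppose that $f_{i,j}\ge a>0$, and that each chain belongs to at most $e^{o(l)}$ dependent pairs. Eq. (\ref{201}) gives $F_{i,j}(t_*)\ge a'$ for a constant $a'>0$. Conditioning on one link of chain $k$ at a time gives
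\[
\Pr(\wedge_i>t_*,\ \wedge_k>t_*)\le(1-a')^l\Pr(\wedge_i>t_*)\qquad(i\ne k).
\]
Hence $\Var[N_l(0)]\le\E[N_l(0)]\,\{1+e^{o(l)}(1-a')^l\}\to1$.

\section{\label{4}Min-Max}

Following \cite{EMR}, now read the rows as $c$ backup copies of $l$ critical data items. Item $j$ is lost at time $\vee_j=\max_iT_{i,j}$, and the first loss occurs at time $\vee_{\min}=\min_j\vee_j$. Here $c\to\infty$ and $l=l(c)$. Set
\begin{equation}
R_c(t)=\frac1l\sum_{j=1}^l\Pr(\vee_j<t),\qquad\tilde\vee_j=c\cdot(\vee_j-t_*),\qquad\tilde\vee_{\min}=c\cdot(\vee_{\min}-t_*).
\end{equation}

\begin{proposition}
\label{P4}Assume that $t_*$ is smooth, that $\vartheta(t)=-\lim_cc^{-1}\ln R_c(t)$ exists and is finite near $t_*$, that $\epsilon=-\vartheta'(t_*)$ exists and is positive, and that $l\cdot R_c(t_*)\to1$.

(a) Every subsequence has a further subsequence along which $\Pr(\tilde\vee_{\min}\ge x)\to\E[\exp(-Ze^{\epsilon x})]$ for all real $x$, where $Z\ge0$ and $\E[Z]\le1$.

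(b) The following are equivalent: the ensemble $\{-\tilde\vee_1,\dots,-\tilde\vee_l\}$ converges in law to the Poisson process with intensity $\epsilon e^{-\epsilon x}$; $\tilde\vee_{\min}$ converges in law to $-\mathcal G/\epsilon$; and $\Pr(\vee_{\min}\ge t_*)\to1/e$.

(c) These statements hold if the columns are pairwise independent, or if $\limsup\Var[\#\{j:\vee_j<t_*\}]\le1$.
\end{proposition}

The proof is in the Appendix. As for the Max-Min, the derivative can fail to exist at only countably many smooth reference times. For IID entries $\epsilon=f(t_*)/F(t_*)$, which gives propositions 3 and 4 of \cite{EMR}.

\section{\label{5}Application}

In \cite{EMR} the Gumbel law serves as an \emph{approximation tool}, where the dimensions are given, and as a \emph{design tool}, where the reference time is given. We address both uses, and then turn to Gaussian matrices.

We start with approximation. Fix the length $l$ and the law of one chain, and take $c$ independent copies. The \emph{implied reference time} $t_c$ solves $c\cdot S_l(t_c)=1$. The error of the Gumbel approximation is
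\begin{equation}
\Delta(c)=\sup_x\left|\Pr\left[l\,\theta_l'(t_c)\cdot(\wedge_{\max}-t_c)\le x\right]-\exp(-e^{-x})\right|.
\end{equation}
Call a range $2^k\le c<2^{k+1}$ an \emph{octave}. The next result involves no limit, and does not assume (A2).

\begin{proposition}
\label{P5}Let the chains be IID, let $I$ be a compact interval, and let $0<a\le b<\infty$. Assume that all $t\in I$ are smooth, with a common modulus, and that for each $t\in I$, almost surely,
\begin{equation}
F_{i,j}(t)<1\quad\text{and}\quad a\le\frac{F_{i,j}'(t)}{1-F_{i,j}(t)}\le b.
\label{501}
\end{equation}
Then $\theta_l$ is differentiable on $I$, and $a\le\theta_l'\le b$. For every $\alpha>0$, the numbers $c$ with $t_c\in I$ and $\Delta(c)>\alpha$ lie in at most $K$ octaves. The constant $K$ depends only on $\alpha$, $a$, $b$, the length $|I|$, and the modulus.
\end{proposition}

The condition $t_c\in I$ allows $\ln c$ to range over an interval of length at least $a|I|l$. So the number of available octaves grows linearly in $l$, whereas the number of bad octaves stays bounded, uniformly over the dependence within the chain.

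We turn to design. For pairwise independent chains with a common law, proposition \ref{P3} places the Max-Min at a target $t_*$, with fluctuations of a small target magnitude $m$, if $l\simeq1/(m\bar\epsilon)$ and $c\simeq1/S_l(t_*)$. The target must not be a corner. The following condition rules corners out.

\begin{proposition}
\label{P6}Let each chain have the law of the first $l$ terms of a stationary sequence $T_1,T_2,\dots$. Assume that there is a constant $C$ such that
\begin{equation}
C^{-1}\Pr(A)\Pr(B)\le\Pr(A\cap B)\le C\Pr(A)\Pr(B)
\label{502}
\end{equation}
for all $n$, all $A\in\sigma(T_j:j\le n)$, and all $B\in\sigma(T_j:j>n)$. If $t_*$ is smooth and $\Pr(T_1>t_*)>0$, then (A2) holds and $t_*$ is not a corner.
\end{proposition}

For example, take independent chains whose links form a stationary Markov sequence, with marginal $F$ and transition kernel $k(s,t)F(dt)$. Let $k$ be uniformly continuous and bounded between two positive constants. Then Eq. (\ref{502}) holds. The conditional law of an interior link is proportional to $k(T_{j-1},t)k(t,T_{j+1})F(dt)$, and one factor is absent for an end link. So every $t_*$ with $0<F'(t_*)<\infty$ is smooth, and the $f_{i,j}$ are bounded below. Under (A3), the Poisson and Gumbel limit-laws thus hold at \emph{every} such reference time.

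Finally, consider Gaussian matrices. Their conditional means are in general unbounded, so (A1) fails. Nonetheless the general result of the Appendix applies, and here the geometric coupling is not needed.

\begin{proposition}
\label{P7}Let $c\ge l\to\infty$. Let $\mathbf T$ be centered and jointly Gaussian, with unit variances and identically distributed rows. Assume the following, with $v_0$, $\rho_1$ and $\rho_2$ independent of $l$.
\begin{itemize}
\item[(G1)] The conditional variance of each entry, given all the others, is at least $v_0>0$.
\item[(G2)] Links $j\ne j'$ of a chain have correlation at most $\rho_1(|j-j'|)$, where $\rho_1(n)\to0$.
\item[(G3)] For $i\ne k$, every linear combination of row $i$ has correlation at most $\rho_2(|i-k|)$ with every linear combination of row $k$, where $\sup_{n\ge1}\rho_2(n)<1$ and $\rho_2(n)\ln n\to0$.
\end{itemize}
Let $t_c$ solve $c\cdot S_l(t_c)=1$, and set $h=-S_l'(t_c)/S_l(t_c)$. Then the ensemble $\{h\cdot(\wedge_i-t_c)\}$ converges in law to the Poisson process with intensity $e^{-x}$, and $h\cdot(\wedge_{\max}-t_c)$ converges in law to $\mathcal G$.
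\end{proposition}

For example, take the covariance $r_1(j-j')\,r_2(i-k)$, where $r_1$ and $r_2$ are the correlation functions of fractional Gaussian noises with any Hurst indices in $(0,1)$. Conditions (G2) and (G3) hold with $\rho_1=|r_1|$ and $\rho_2=|r_2|$. The conditional variance in (G1) is the product of two one-dimensional conditional variances. These are bounded below by Kolmogorov's interpolation formula, because the two spectral densities have integrable reciprocals.

The proofs of propositions \ref{P5}--\ref{P7} are in the Appendix.

\section{\label{6}Discussion}

The exception for corners is necessary. Let each chain draw a quality $w_i\in\{1,2\}$ by an independent fair coin. Set $T_{i,j}=(\xi_{i,j}-\ln2)/w_i$, where the $\xi_{i,j}$ are independent unit exponentials. Near $t=0$ we have $S_l(t)=2^{-l}(e^{-lt}+e^{-2lt})/2$, so $\theta(t)=\ln2+\min\{t,2t\}$. At the smooth reference time $t_*=0$, with $c=2^l$,
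\begin{equation}
\Pr(\tilde\wedge_{\max}\le x)\longrightarrow\exp\left(-\tfrac12e^{-x}-\tfrac12e^{-2x}\right).
\end{equation}
This is none of the three extreme-value laws. The example also shows that, for small $\alpha$, bad octaves in proposition \ref{P5} can occur at arbitrarily large $c$. A corner acts as a first-order phase transition: the surviving chains are of one kind before it, and of another kind after it.

The uniformity in (A1) cannot be dropped either. Take IID entries with the $l$-dependent hazard rate $1+\frac12\cos(lt)$, $t\ge0$. Then $S_l(t)=\exp[-lt-\frac12\sin(lt)]$, and $\theta(t)=t$ has no corners. Yet the oscillation survives the scaling, and the Gumbel law fails at every $t_*>0$.

Two moments do not in general determine a Poisson limit. The Chen-Stein method \cite{AGG} also requires each event to be nearly independent of the whole collection of events outside its neighborhood. Here smoothness replaces that requirement. It forces the limit to be a Cox process, and a mixed Poisson count whose variance does not exceed its mean is Poisson.

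Several ideas in the proofs come from elsewhere. That strong thinning produces Cox processes goes back to Mecke and Kallenberg, see \cite{Kal}. Identifying an extremal process through its invariance under a small random perturbation, by Liggett's theorem \cite{Lig}, is the approach of Biskup and Louidor \cite{BL} and of Subag and Zeitouni \cite{SZ}. Our perturbation resamples the entries near $t_*$, one at a time in the manner of Lindeberg, and the limit is then computed directly. Proposition \ref{P1} adapts the principle that a differentiable free energy implies self-averaging \cite{Ell}; the point to be proved is that smoothness supplies enough concavity. The variance estimate in the proof of proposition \ref{P6} is a standard device of the theory of mixing \cite{Bra}. The first step in the proof of proposition \ref{P7} is akin to the superconcentration of extremal Gaussian fields \cite{Cha}.

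The results have limitations. We give no rates of convergence. The coupling involves $S_l(t_*)$ itself, which usually has no closed form. Also, we do not extend to dependent entries the Weibull and Fr\'echet regimes of \cite{CT}.

\section{\label{7}Conclusion}

The Gumbel Max-Min and Min-Max of \cite{EMR} need much less than independence. Under (A1)--(A3), and with a positive right derivative of the exponent, the rows' minima have only Cox limits whose intensities are mixtures of exponentials. There are then just two possible departures from the Gumbel law. One is a mixture of different exponential rates, which can occur only at the countably many corners. The other is a random shift, which is removed, away from the corners, by pairwise independence of the rows. Both departures do occur.

\section{\label{A}Appendix}

\subsection{A general Cox-process limit-law result}

For each $l$, let $(X_{i,j})$ be a finite real random matrix. Set $Y_i=\min_jX_{i,j}$, $N_l(x)=\#\{i:Y_i>x\}$, and $L_l(x)=\E[N_l(x)]$. Let $G_{i,j}$ be the conditional distribution function of $X_{i,j}$ given the other entries, and set $D_{i,j}=G_{i,j}(1)-G_{i,j}(0)$. Call the matrices \emph{flat} if, for every real $x$ and every $\gamma>0$,
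\begin{equation}
\sum_{i,j}\Pr\left(|G_{i,j}(x)-G_{i,j}(0)-xD_{i,j}|>\gamma D_{i,j}\right)\longrightarrow0.
\label{A1}
\end{equation}

\begin{proposition}
\label{P}Assume that the matrices are flat, that $L_l(x)\to L(x)<\infty$ for every real $x$, and that $L(x)\to0$ as $x\to\infty$. Then $L(x)=\int e^{-wx}\mu(dw)$ for a finite measure $\mu$ on $(0,\infty)$. Every subsequence has a further subsequence along which the ensemble $\{Y_i\}$ converges in law to $\mathcal P_\nu$, for a random measure $\nu$ with $\E[\nu]\le\mu$.
\end{proposition}

We first fix notation. For $x_1<\dots<x_k$ and $u_1,\dots,u_k\ge0$, set $v_m=e^{-(u_1+\dots+u_{m-1})}(1-e^{-u_m})$. Then $\sum_mv_m\le1$, and
\begin{equation}
\exp\Big(-\sum_mu_m\mathbf 1_{\{y>x_m\}}\Big)=1-\sum_mv_m\mathbf 1_{\{y>x_m\}}.
\label{A2}
\end{equation}
So the counts $N(x)$ of $\mathcal P_\nu$ have the Laplace transform
\begin{equation}
\E\Big[e^{-\sum_mu_mN(x_m)}\Big]=\E\Big[e^{-\sum_mv_m\Lambda(x_m)}\Big],\qquad\Lambda(x)=\int e^{-wx}\nu(dw).
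\label{A3}
\end{equation}
A \emph{test} is a function $\Psi$ of the matrix that is either $N_l(x_1)$ or $\exp[-\sum_mu_mN_l(x_m)]$, with all $x_m$ and $u_m$ rational.

\emph{Step 1: resampling.} Fix a test $\Psi$, and an integer $M$ larger than all the $|x_m|$. Set $J=(-M,M]$. Replace every entry that lies in $J$ by an independent uniform variable on $J$, and let $\Psi^M$ be the value of the test on the new matrix. We claim that
\begin{equation}
\E[\Psi]-\E[\Psi^M]\longrightarrow0.
\label{A4}
\end{equation}

Perform the replacements one entry at a time. At the step of entry $(i,j)$, condition on all the other original entries and on all the other uniform variables. The conditional distribution function of $X_{i,j}$ is then $G_{i,j}$. As a function of the value $y\in J$ of this entry, the test has the form $a_0+\sum_ma_m\mathbf 1_{\{y>x_m\}}$, with $|a_m|\le1$ for $m\ge1$. It is constant in $y$ outside the event
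\[
A_{i,j}=\{X_{i,j'}>-M\text{ for all }j'\ne j\},
\]
and the earlier replacements do not affect this event. Hence the step changes the conditional expectation by at most
\begin{equation}
\mathbf 1_{A_{i,j}}\sum_{m=1}^k\left|G_{i,j}(M)-G_{i,j}(x_m)-\frac{M-x_m}{2M}\left[G_{i,j}(M)-G_{i,j}(-M)\right]\right|.
\label{A5}
\end{equation}

Fix $0<\gamma\le1/4$. Call the entry \emph{good} if $|G_{i,j}(x)-G_{i,j}(0)-xD_{i,j}|\le\gamma D_{i,j}$ for all $x\in\{-M-1,-M,x_1,\dots,x_k,M\}$. For a good entry, each term of the sum in Eq. (\ref{A5}) is at most $4\gamma D_{i,j}$, and
\[
D_{i,j}\le2\left[G_{i,j}(-M)-G_{i,j}(-M-1)\right].
\]
For any entry, each term is at most one. By Eq. (\ref{A1}), the expected number of entries that are not good tends to zero. Therefore
\[
\left|\E[\Psi]-\E[\Psi^M]\right|\le8k\gamma\sum_{i,j}\Pr\left(A_{i,j},\ -M-1<X_{i,j}\le-M\right)+o(1).
\]
For a fixed $i$ the events in this sum are disjoint, and each implies $Y_i>-M-1$. So the sum is at most $L_l(-M-1)$, which converges. Letting $l\to\infty$ and then $\gamma\to0$ proves Eq. (\ref{A4}).

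There are countably many tests. By a diagonal argument we can thus let $M=M_l\to\infty$ so slowly that Eq. (\ref{A4}) holds for every test. We use this $M$ from now on.

\emph{Step 2: the random measure.} Let $n_i$ be the number of entries of row $i$ that lie in $J$. Given the original matrix, the resampled rows are independent. For $|x|<M$, the minimum of the resampled row $i$ exceeds $x$ with conditional probability
\[
p_i(x)=\mathbf 1_{\{Y_i>-M\}}\,2^{-n_i}(1-x/M)^{n_i}.
\]
Let $\nu_l$ be the random measure on $[0,\infty)$ that places mass $2^{-n_i}$ at the point $n_i/M$, for each $i$ with $Y_i>-M$. Set $\mu_l=\E[\nu_l]$ and $x^{(l)}=-M\ln(1-x/M)$. Then $x^{(l)}\to x$, and
\[
\Lambda_l(x):=\sum_ip_i(x)=\int e^{-wx^{(l)}}\nu_l(dw).
\]
Eq. (\ref{A4}), for the test $N_l(x)$, gives
\begin{equation}
\int e^{-wx^{(l)}}\mu_l(dw)\longrightarrow L(x)\qquad(x\text{ rational}).
\label{A6}
\end{equation}
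Taking $x<-R$ shows that
\begin{equation}
\limsup_l\int e^{Rw}\mu_l(dw)<\infty\qquad\text{for every }R>0.
\label{A7}
\end{equation}

So the measures $\mu_l$ are tight and have bounded masses. By Markov's inequality, the laws of the $\nu_l$ are tight in the space of finite measures on $[0,\infty)$, with the weak topology. Pass to a subsequence along which $\mu_l\to\mu$ weakly and $\nu_l\to\nu$ in law. Fatou's lemma, applied to the integrals of bounded continuous non-negative functions, gives $\E[\nu]\le\mu$.

The functions $w\mapsto e^{-wx^{(l)}}$ converge uniformly on compact sets. By Eq. (\ref{A7}), the contribution of large $w$ to their integrals is uniformly small in expectation. It follows that
\begin{equation}
(\Lambda_l(x_1),\dots,\Lambda_l(x_k))\longrightarrow(\Lambda(x_1),\dots,\Lambda(x_k))\quad\text{in law},
\label{A8}
\end{equation}
and that $L(x)=\int e^{-wx}\mu(dw)$ for rational $x$. This identity extends to all real $x$, as $L$ is monotone and the integral is continuous. It determines $\mu$, and it gives $\mu(\{0\})=\lim_{x\to\infty}L(x)=0$.

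\emph{Step 3: the Cox limit.} Once $M\ge2|x_1|$, we have $p_i(x_1)\le(3/4)^{n_i}$. Hence
\[
\E\Big[\sum_ip_i(x_1)^2\Big]\le\int(3/4)^{Mw}e^{-wx_1^{(l)}}\mu_l(dw).
\]
Split this integral at $w_0>0$. The part over $w>w_0$ tends to zero, by Eq. (\ref{A6}). The upper limit of the other part is at most $e^{w_0|x_1|}\mu([0,w_0])$, which vanishes as $w_0\to0$. So the left-hand side tends to zero.

Set $z_i=\sum_mv_mp_i(x_m)$, so that $0\le z_i\le p_i(x_1)$. By Eq. (\ref{A2}), the resampled exponential test has conditional expectation $\prod_i(1-z_i)$. This product differs from $\exp(-\sum_iz_i)$ by at most $\sum_iz_i^2$. Eqs. (\ref{A4}) and (\ref{A8}) now yield
\[
\E\Big[e^{-\sum_mu_mN_l(x_m)}\Big]\longrightarrow\E\Big[e^{-\sum_mv_m\Lambda(x_m)}\Big]
\]
for rational $x_m$ and $u_m$. The left-hand side is monotone in each of these variables, and the right-hand side is continuous. So the convergence holds for all their values. In view of Eq. (\ref{A3}), this proves proposition \ref{P}.

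\subsection{Proof of proposition \ref{P1}}

Denote the slopes of $\theta_l$ at $t_*$ by $\sigma_l(s)=[\theta_l(t_*+s)-\theta_l(t_*)]/s$. Steps 1 and 2 use only (A1) and $S_l(t_*)>0$.

\emph{Step 1: comparison with a Laplace transform.} Fix $0<\gamma<1$. Take $0<\beta<1/4$, take $\delta$ from Eq. (\ref{201}) with tolerance $\beta$, and set $s_0=\beta\delta$. For $|s|\le s_0$,
\[
F_{i,j}(t_*+\delta)-F_{i,j}(t_*+s)=(1-u)\left[F_{i,j}(t_*+\delta)-F_{i,j}(t_*)\right],\qquad u=\frac s\delta\cdot\frac{1+e_1}{1+e_2},
\]
where $|e_1|,|e_2|\le\beta$. (If $f_{i,j}=0$ then both sides vanish, and we take $e_1=e_2=0$.) We have $-\ln(1-u)=(s/\delta)[1+O(\beta)]$, with an absolute constant. So we can choose $\beta$, depending only on $\gamma$, such that
\begin{equation}
e^{-(s+\gamma|s|)/\delta}\le1-u\le e^{-(s-\gamma|s|)/\delta}.
\label{B1}
\end{equation}

For $B\subset\{1,\dots,l\}$, let $A_{i,B}(s)$ be the event that $t_*+s<T_{i,j}\le t_*+\delta$ for $j\in B$, and that $T_{i,j}>t_*+\delta$ for $j\notin B$. As $B$ varies, these events partition $\{\wedge_i>t_*+s\}$. Pass from $A_{i,B}(0)$ to $A_{i,B}(s)$ by changing the constraint on one link $j\in B$ at a time. Conditioning on the other entries shows that each change multiplies the probability by a factor within the bounds of Eq. (\ref{B1}).

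Now pick the pair $(i,B)$ at random, with probability $\Pr[A_{i,B}(0)]/[cS_l(t_*)]$, and set $W=|B|/(l\delta)$. Thus $0\le W\le1/\delta$. Summing over $i$ and $B$ gives
\begin{equation}
\E\left[e^{-l(s+\gamma|s|)W}\right]\le\frac{S_l(t_*+s)}{S_l(t_*)}\le\E\left[e^{-l(s-\gamma|s|)W}\right]\qquad(|s|\le s_0).
\label{B2}
\end{equation}
The radius $s_0$ depends only on $\gamma$ and on the modulus.

\emph{Step 2: approximate concavity.} The function $\psi(s)=-l^{-1}\ln\E[e^{-lsW}]$ is concave and non-decreasing, and $\psi(0)=0$. So $q(s)=\psi(s)/s$ is non-negative and non-increasing, and it is continuous if we set $q(0)=\E[W]$. For either sign of $s$, Eq. (\ref{B2}) reads
\begin{equation}
(1-\gamma)\,q\big((1-\gamma)s\big)\le\sigma_l(s)\le(1+\gamma)\,q\big((1+\gamma)s\big).
\label{B3}
\end{equation}
Set $\kappa=(1+\gamma)/(1-\gamma)$. For non-zero $s_1,s_2\in[-s_0,s_0]$ we conclude that
\begin{equation}
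\sigma_l(s_2)\le\kappa\,\sigma_l(s_1)\qquad\text{whenever }(1-\gamma)s_1\le(1+\gamma)s_2.
\label{B4}
\end{equation}

\emph{Step 3: the limits.} By (A2), Eq. (\ref{B4}) holds also for the slopes $\sigma(s)$ of $\theta$, for $s$ near zero. Fix a small $s>0$. For all non-zero $y$ close enough to zero,
\[
\kappa^{-1}\sigma(s)\le\sigma(y)\le\kappa\,\sigma(-s)<\infty.
\]
Let $y\to0$, then $s\downarrow0$, and then $\gamma\to0$. This gives
\[
\limsup_{s\downarrow0}\sigma(s)\le\liminf_{y\to0}\sigma(y)\le\limsup_{y\to0}\sigma(y)\le\liminf_{s\downarrow0}\sigma(-s).
\]
So both one-sided derivatives exist, and $0\le\epsilon_+\le\epsilon_-<\infty$.

The quantity in Eq. (\ref{203}) is $\sigma_l(x/l)$. For large $l$, Eq. (\ref{B4}) gives $\kappa^{-1}\sigma_l(s)\le\sigma_l(x/l)\le\kappa\,\sigma_l(-s)$. Let $l\to\infty$, then $s\downarrow0$, and then $\gamma\to0$. It follows that the limit points lie in $[\epsilon_+,\epsilon_-]$.

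Finally, assume that $f_{i,j}\ge a$. For small $s>0$, Eq. (\ref{201}) gives
\[
1-F_{i,j}(t_*+s)\le[1-(1-\gamma)as]\,[1-F_{i,j}(t_*)].
\]
Changing one constraint at a time yields $S_l(t_*+s)\le[1-(1-\gamma)as]^lS_l(t_*)$. Hence $\sigma_l(s)\ge(1-\gamma)a$, and so $\epsilon_+\ge a$. This proves proposition \ref{P1}.

\subsection{Proof of proposition \ref{P2}}

Set $X_{i,j}=l\cdot(T_{i,j}-t_*)$, so that $G_{i,j}(x)=F_{i,j}(t_*+x/l)$. Fix $x$ and $0<\gamma\le1/2$. For large $l$, Eq. (\ref{201}) gives $D_{i,j}\ge f_{i,j}/(2l)$ and
\[
|G_{i,j}(x)-G_{i,j}(0)-xD_{i,j}|\le2\gamma|x|f_{i,j}/l\le4\gamma|x|D_{i,j},
\]
almost surely and for all $i,j$. So the matrices are flat.

The functions $L_l(x)=cS_l(t_*+x/l)$ are monotone. By Helly's theorem, every subsequence has a further subsequence along which they converge pointwise to a function $L$. By (A3) and proposition \ref{P1},
\[
L(0)=1,\qquad L(x)\le e^{-\epsilon_+x}\quad(x>0),\qquad L(x)\le e^{-\epsilon_-x}\quad(x<0).
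\]
As $\epsilon_+>0$, proposition \ref{P} applies. Letting $x\to\pm\infty$ in these bounds shows that $\mu$ is a probability measure on $[\epsilon_+,\epsilon_-]$. Since $\E[\nu]\le\mu$, the first assertion follows.

For the converse, let $Z$ be the total mass of $\nu$. Set $\pi=\nu/Z$ if $Z>0$, and let $\pi$ be the unit mass at $a$ otherwise. With probability $(1-\E[Z])/l$, independently of $\nu$, set $Z_l=l$. Otherwise set $Z_l=\min\{\max\{Z,1/l\},l\}$. Then $1/l\le Z_l\le l$, $Z_l\to Z$ in probability, and $\E[Z_l]\to1$.

Take $c=2^l$ and $t_*=0$. Given $(\nu,Z_l)$, let $w_1,\dots,w_c$ be IID with law $\pi$. With further independent unit exponentials $\xi_{i,j}$, set
\[
T_{i,j}=\frac{\xi_{i,j}-\ln2+l^{-1}\ln Z_l}{w_i}.
\]
Note that $l^{-1}\ln Z_l\le1/e<\ln2-1/4$. So, given $(\nu,Z_l,w_1,\dots,w_c)$, the entries are independent, with survival functions $\frac12Z_l^{1/l}e^{-w_it}$ on $|t|\le1/(4b)$. On this range these conditional laws satisfy the inequality of Eq. (\ref{201}), with $b|s|$ in place of $\gamma$. The inequality is preserved by taking conditional expectations given the other entries. This proves (A1).

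On the same range, $S_l(t)=2^{-l}\E[Z_le^{-lw_1t}]$. This gives (A3). As $1/l\le Z_l\le l$, it also gives (A2), with $\theta(t)=\ln2+\operatorname{ess\,inf}(w_1t)$. Thus $a\le\epsilon_+\le\epsilon_-\le b$.

Given $(\nu,Z_l)$ the rows are IID. By Eq. (\ref{A2}), for large $l$ the conditional Laplace transform of the counts is
\[
\Big[1-2^{-l}Z_l\sum_mv_m\int e^{-wx_m}\pi(dw)\Big]^{2^l}.
\]
It converges in probability to $\exp[-\sum_mv_m\Lambda(x_m)]$. By bounded convergence and Eq. (\ref{A3}), the ensemble converges in law to $\mathcal P_\nu$. If $\nu$ is a non-random probability measure, then $Z_l=1$ and the rows are independent. This proves proposition \ref{P2}.

\subsection{Proof of proposition \ref{P3}}

Here $\epsilon_+=\epsilon_-=\bar\epsilon$. In every subsequential limit of proposition \ref{P2}, the measure $\nu$ is therefore a mass $Z$ at the point $\bar\epsilon$, with $\E[Z]\le1$. Given $Z$, the limiting count $N(x)$ is Poisson with mean $Ze^{-\bar\epsilon x}$. As $\{\tilde\wedge_{\max}\le x\}=\{N_l(x)=0\}$, part (a) follows.

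In part (b), (i) implies (ii) for the same reason, and (ii) implies (iii). If (iii) holds, then every subsequential limit satisfies
\[
e^{-1}=\E[e^{-Z}]\ge e^{-\E[Z]}\ge e^{-1}.
\]
Equality in Jensen's inequality forces $Z=1$ almost surely. So all the subsequential limits are the same Poisson process, and (i) holds.

For part (c), assume Eq. (\ref{302}). The counts $N_l(0)$ then have bounded second moments, and so they are uniformly integrable. Hence every subsequential limit satisfies $\E[Z]=\E[N(0)]=1$. By Fatou's lemma,
\[
\E[Z^2]=\E[N(0)(N(0)-1)]\le\limsup_l\E[N_l(0)(N_l(0)-1)]\le1.
\]
So $Z=1$ almost surely, and (i) holds. If the chains are pairwise independent, then $\Var[N_l(0)]\le\E[N_l(0)]\to1$. This proves proposition \ref{P3}.

\subsection{Proof of proposition \ref{P4}}

Consider the matrix $-\mathbf T^{\top}$, with the reference time $-t_*$. Its conditional distribution functions are $t\mapsto1-F_{i,j}((-t)-)$. Eq. (\ref{201}) makes $F_{i,j}$ continuous at $t_*$, and it passes to left limits for $|s|<\delta$. So $-t_*$ is smooth.

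The rows' minima of this matrix are $-\vee_1,\dots,-\vee_l$. Their average survival function is $R_c(-t)$, and their exponent is $\vartheta(-t)$, whose derivative at $-t_*$ is $\epsilon$. Applying proposition \ref{P3}, with $c$ and $l$ interchanged, proves proposition \ref{P4}.

\subsection{Proof of proposition \ref{P5}}

\emph{Step 1: the derivative.} Fix $t\in I$. As $F_{i,j}(t)<1$ almost surely, adding one constraint at a time shows that $S_l(t)>0$. So Eqs. (\ref{B3}) and (\ref{B4}) hold with $t$ as the reference time, and with the same $s_0$ for all $t\in I$. Eq. (\ref{B3}) gives
\[
\limsup_{s\to0}\sigma_l(s)\le(1+\gamma)\E[W]\le\kappa\liminf_{s\to0}\sigma_l(s).
\]
As $\gamma$ is arbitrary, $\theta_l'(t)$ exists. For small $s>0$, Eqs. (\ref{201}) and (\ref{501}), used for one link at a time, give
\[
[1-(1+\gamma)bs]^l\le S_l(t+s)/S_l(t)\le[1-(1-\gamma)as]^l.
\]
Hence $a\le\theta_l'(t)\le b$.

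\emph{Step 2: a partition of $I$.} Fix $\beta>0$, and choose $\gamma$ so that $(\kappa^2-1)b\le\beta$. Take $t<t'\le t+s_0$ in $I$. Apply Eq. (\ref{B4}) at $t'$ with $s_1=t-t'$ and $s_2\to0$. Apply it also at $t$ with $s_1\to0$ and $s_2=t'-t$. This gives
\[
\theta_l'(t')\le\kappa\,\frac{\theta_l(t')-\theta_l(t)}{t'-t}\le\kappa^2\theta_l'(t)\le\theta_l'(t)+\beta.
\]

Split $I$ into at most $|I|/s_0+1$ intervals of length at most $s_0$. On each, let $m(t)$ be the infimum of $\theta_l'$ over the points of that interval up to $t$. Then $m$ is non-increasing, takes values in $[a,b]$, and satisfies $m\le\theta_l'\le m+\beta$. Split each interval further, according to the value of $\lfloor m/\beta\rfloor$. We obtain a partition of $I$ into at most
\[
K_0=(|I|/s_0+1)(b/\beta+1)
\]
intervals, on each of which $\theta_l'$ oscillates by at most $2\beta$.

\emph{Step 3: the error.} Choose $M$ so that $\Pr(|\mathcal G|>M)\le\alpha/2$, and take $\beta=a\alpha/(8M)$. Suppose that $c\ge4/\alpha$, and that $t_c\in I$ is farther than $M/(al)$ from all the endpoints of the partition's intervals. For $|x|\le M$, the mean value theorem gives
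\[
y:=c\,S_l\Big(t_c+\frac x{l\,\theta_l'(t_c)}\Big)=e^{-x'},\qquad\text{where }|x'-x|\le\frac{2\beta M}a=\frac\alpha4.
\]
The probability that appears in $\Delta(c)$ equals $(1-y/c)^c$. It differs from $e^{-y}$ by at most $y^2e^{-y}/c\le1/c\le\alpha/4$. The Gumbel distribution function is $1$-Lipschitz. So the error is at most $\alpha/2$ on $[-M,M]$, and by monotonicity it is at most $\alpha$ on the whole line.

It remains to count the excluded numbers $c$. We have $\ln c=l\theta_l(t_c)$ and $\theta_l'\le b$. So each of the at most $2K_0$ endpoints excludes an interval of values of $\ln c$ whose length is at most $2Mb/a$. These intervals, together with the range $c<4/\alpha$, meet a number of octaves that is bounded as claimed. This proves proposition \ref{P5}.

\subsection{Proof of proposition \ref{P6}}

By right-continuity, $S_1(t)>0$ for $t$ near $t_*$. For such $t$, Eq. (\ref{502}) gives $|\ln S_{n+m}(t)-\ln S_n(t)-\ln S_m(t)|\le\ln C$. By Fekete's lemma (A2) holds, and $|\theta_l-\theta|\le(\ln C)/l$. Hence, for fixed $x>0$,
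\begin{equation}
\limsup_l|\sigma_l(\pm x/l)-\epsilon_\pm|\le(2\ln C)/x.
\label{F1}
\end{equation}

Let $Q$ be the law of $(T_1,\dots,T_l)$ conditioned on all the terms exceeding $t_*$. Cut the sequence after the term $n<l$, and write the conditioning event as $A_0\cap B_0$ accordingly. For events $A$ and $B$ on the two sides of the cut, Eq. (\ref{502}) places $Q(A\cap B)$ within a factor $C^2$ of $\Pr(A|A_0)\Pr(B|B_0)$. Therefore $Q(A\cap B)\ge p\,Q(A)Q(B)$, where $p=C^{-6}$.

So $Q$ is a mixture of the product of its two marginals, with weight $p$, and of another law that has the same marginals. For bounded functions $U$ and $V$ of the two sides, the covariance under $Q$ is thus at most $(1-p)\sqrt{\Var[U]\Var[V]}$. Consequently
\[
\Var[U+V]\le(2-p)\left(\Var[U]+\Var[V]\right).
\]

Fix $\gamma$. The variable $l\delta W$ of Eq. (\ref{B2}) is the number of terms in $(t_*,t_*+\delta]$, under $Q$. Repeated bisection of $\{1,\dots,l\}$ bounds its variance by $(2-p)^{\lceil\log_2l\rceil}\,l=o(l^2)$. So $\Var[W]\to0$. As $0\le W\le1/\delta$, it follows that $q(y/l)=\E[W]+o(1)$ for every fixed $y$. Eq. (\ref{B3}) then gives
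\[
\sigma_l(-x/l)\le\kappa\,\sigma_l(x/l)+o(1).
\]
Combine this with Eq. (\ref{F1}), and let $x\to\infty$ and $\gamma\to0$. We obtain $\epsilon_-\le\epsilon_+$. This proves proposition \ref{P6}.

\subsection{Proof of proposition \ref{P7}}

Let $\Phi$ be the standard Normal distribution function. We use three classical Gaussian inequalities.
\begin{itemize}
\item Ehrhard \cite{Ehr}: for a non-degenerate Gaussian vector $X$ and non-empty open convex sets $A,B$, the function $u\mapsto\Phi^{-1}(\Pr[X\in uA+(1-u)B])$ is concave on $[0,1]$.
\item Slepian \cite{Sle}: for a centered Gaussian vector with unit variances, $\Pr(\min_jX_j>t)$ does not decrease when the correlations increase.
\item Nelson \cite{Nel}: let $X$ and $Y$ be jointly Gaussian vectors, and let every linear combination of $X$ have correlation at most $\rho$ with every linear combination of $Y$. Then $\Pr(X\in A,Y\in B)\le[\Pr(X\in A)\Pr(Y\in B)]^{1/(1+\rho)}$.
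\end{itemize}
By (G1) the rows are non-degenerate, so $S_l$ is differentiable and strictly decreasing. Write $S_l=1-\Phi(g)$. Ehrhard's inequality, applied to the orthants $(t,\infty)^l$, shows that the increasing function $g$ is convex. As $\ln(1-\Phi)$ is concave and decreasing, $\ln S_l$ is concave.

\emph{Step 1: the scale.} Fix $0<\beta<1$, and set $\tau_\pm=-(1\pm\beta)\sqrt{2\ln l}$. A union bound gives $1-S_l(\tau_+)\le l^{-2\beta}$. Hence
\[
g(\tau_+)\le-[1+o(1)]\sqrt{4\beta\ln l}.
\]
Choose $n$ so that $\rho_1\le\beta$ from $n$ onward, and keep only every $n^{\text{th}}$ link. With IID standard Normal variables $\xi_k$, Slepian's inequality gives
\[
S_l(\tau_-)\le\Pr\Big(\sqrt\beta\,\xi_0+\sqrt{1-\beta}\min_{1\le k\le l/n}\xi_k>\tau_-\Big).
\]
The right-hand side tends to zero, because $\sqrt{1-\beta}>1-\beta$.

So for large $l$ the zero of $g$ lies in $(\tau_+,\tau_-)$. It also lies to the left of $t_c$, since $g(t_c)=\Phi^{-1}(1-1/c)\sim\sqrt{2\ln c}$. By convexity,
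\[
g'(t_c)\ge\frac{-g(\tau_+)}{\tau_--\tau_+}\ge\frac{1+o(1)}{\sqrt{2\beta}}.
\]
As $\beta$ is arbitrary, $g'(t_c)\to\infty$. The Mills-ratio bound $\Phi'(y)\ge y[1-\Phi(y)]$ gives $h\ge g(t_c)g'(t_c)$. Also, $\tau_+\le t_c\le\Phi^{-1}(1-1/c)$ and $c\ge l$. Altogether,
\begin{equation}
h/\sqrt{\ln c}\to\infty,\qquad|t_c|=O(\sqrt{\ln c}).
\label{G1}
\end{equation}

\emph{Step 2: flatness.} Set $X_{i,j}=h\cdot(T_{i,j}-t_c)$. Given the other entries, $T_{i,j}$ is Normal with variance at least $v_0$. Its conditional mean $m_{i,j}$ is a centered Normal variable with variance at most one. So
\[
\sum_{i,j}\Pr\left(|m_{i,j}|>3\sqrt{\ln c}\right)\le c^2\cdot2c^{-9/2}\longrightarrow0.
\]
The logarithmic derivative of the conditional density of $X_{i,j}$, at the point $x$, is at most $(|t_c|+|x|/h+|m_{i,j}|)/(v_0h)$ in absolute value. When $|m_{i,j}|\le3\sqrt{\ln c}$ this tends to zero, uniformly for bounded $x$, by Eq. (\ref{G1}). Hence the matrices are flat.

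\emph{Step 3: the limits.} The concavity of $\ln S_l$ gives $L_l(x)=cS_l(t_c+x/h)\le e^{-x}$, with equality at $x=0$. By Helly's theorem, proposition \ref{P} applies along a subsequence of every subsequence. The bound $L(x)\le e^{-x}$, as $x\to\pm\infty$, forces $\mu$ to be the unit mass at $1$. So $\nu$ is a random mass $Z$ at $1$. By the argument for part (c) of proposition \ref{P3}, it remains to show that $\limsup_l\E[N_l(0)(N_l(0)-1)]\le1$.

Set $\rho_0=\sup_{n\ge1}\rho_2(n)<1$, and choose $\zeta>0$ with $1+\zeta<2/(1+\rho_0)$. Set $\rho_*=\sup_{n>c^\zeta}\rho_2(n)$, so that $\rho_*\ln c\to0$ by (G3). Apply Nelson's inequality to each pair of rows, and separate the pairs with $|i-k|\le c^\zeta$ from the others:
\[
\E[N_l(0)(N_l(0)-1)]\le\sum_{i\ne k}c^{-2/[1+\rho_2(|i-k|)]}\le2c^{1+\zeta-2/(1+\rho_0)}+c^{2\rho_*}\longrightarrow1.
\]
This proves proposition \ref{P7}.

\begin{thebibliography}{99}

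\bibitem{Ber} S. M. Berman, Limit theorems for the maximum term in stationary sequences, Ann. Math. Statist. 35 (1964) 502--516.

\bibitem{Lea} M. R. Leadbetter, On extreme values in stationary sequences, Z. Wahrsch. Verw. Gebiete 28 (1974) 289--303.

\bibitem{CT} H. Chernoff and H. Teicher, Limit distributions of the minimax of independent identically distributed random variables, Trans. Amer. Math. Soc. 116 (1965) 474--491.

\bibitem{Kol} K. Kolowrocki, Limit reliability functions of some series-parallel and parallel-series systems, Appl. Math. Comput. 62 (1994) 129--151.

\bibitem{RC} P. Reis and L. Canto e Castro, Limit model for the reliability of a regular and homogeneous series-parallel system, Revstat 7 (2009) 227--243.

\bibitem{AS} D. Ahlberg and J. E. Steif, with an appendix by G. Pete, Scaling limits for the threshold window: When does a monotone Boolean function flip its outcome?, arXiv:1405.7144.

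\bibitem{EMR} I. Eliazar, R. Metzler and S. Reuveni, Poisson-process limit laws yield Gumbel max-min and min-max, Phys. Rev. E 100 (2019) 022129; arXiv:1808.08991.

\bibitem{EMR2} I. Eliazar, R. Metzler and S. Reuveni, Gumbel central limit theorem for Max-Min and Min-Max, arXiv:1808.08423.

\bibitem{KT} K. Kolowrocki and M. Torbicki, Reliability of large three-dimensional nanosystems, J. Polish Safety and Reliability Association 6, no. 2 (2015).

\bibitem{PT} G. Peccati and N. Turchi, The discrepancy between min-max statistics of Gaussian and Gaussian-subordinated matrices, arXiv:2109.12137.

\bibitem{BMS} A. J. Bray, S. N. Majumdar and G. Schehr, Persistence and first-passage properties in nonequilibrium systems, Adv. Phys. 62 (2013) 225--361.

\bibitem{AMZ} F. Aurzada, S. Mukherjee and O. Zeitouni, Persistence exponents in Markov chains, arXiv:1703.06447.

\bibitem{FFM} N. Feldheim, O. Feldheim and S. Mukherjee, Persistence and ball exponents for Gaussian stationary processes, arXiv:2112.04820.

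\bibitem{AGG} R. Arratia, L. Goldstein and L. Gordon, Two moments suffice for Poisson approximations: the Chen-Stein method, Ann. Probab. 17 (1989) 9--25.

\bibitem{Kal} O. Kallenberg, Limits of compound and thinned point processes, J. Appl. Probab. 12 (1975) 269--278.

\bibitem{Lig} T. M. Liggett, Random invariant measures for Markov chains, and independent particle systems, Z. Wahrsch. Verw. Gebiete 45 (1978) 297--313.

\bibitem{BL} M. Biskup and O. Louidor, Extreme local extrema of two-dimensional discrete Gaussian free field, Comm. Math. Phys. 345 (2016) 271--304.

\bibitem{SZ} E. Subag and O. Zeitouni, The extremal process of critical points of the pure $p$-spin spherical spin glass model, arXiv:1509.03098.

\bibitem{Ell} R. S. Ellis, Entropy, Large Deviations, and Statistical Mechanics, Springer, 1985.

\bibitem{Bra} R. C. Bradley, Introduction to Strong Mixing Conditions, Kendrick Press, 2007.

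\bibitem{Cha} S. Chatterjee, Superconcentration and Related Topics, Springer, 2014.

\bibitem{Ehr} A. Ehrhard, Sym\'etrisation dans l'espace de Gauss, Math. Scand. 53 (1983) 281--301.

\bibitem{Sle} D. Slepian, The one-sided barrier problem for Gaussian noise, Bell System Tech. J. 41 (1962) 463--501.

\bibitem{Nel} E. Nelson, The free Markoff field, J. Funct. Anal. 12 (1973) 211--227.

\end{thebibliography}

\end{document}
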